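# A priori error estimates for semilinear parabolic optimal control problems with state constraints of infinite order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dG(0)cG(1) discretization of a semilinear parabolic control problem on a convex polygon. A spatial mean of the state is bounded at every time, and the controls act at a positive distance from the region where the mean is taken. Such a constraint has infinite order, and the known error bound for the controls is of order $k^{1/2}+h$. For uniform time steps we prove the order $k+h^2$, up to a power of $\log k$, under the weak second order sufficient condition and for contact sets of arbitrary structure. We assume a zero initial state, an entire, monotone and time independent nonlinearity, a source of Gevrey order below two in time, a geometric condition that holds for semialgebraic patches, and that the bounds on the nearest actuator are inactive on the contact set. Uniformity of the steps cannot be dropped. In a linear-quadratic example, halving the step on the second half of the time interval excludes every order above $1/2$ in $k$.

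## 1. Introduction

We estimate the discretization error for problems in which finitely many time dependent controls steer a semilinear heat equation, while a weighted spatial mean of the state has to stay below a bound. With $I=(0,T)$, a convex polygon $\Omega\subset\mathbb R^2$ and $\alpha,b>0$, the problem is to minimize

$$J(q,u)=\frac12\int_I\int_\Omega(u-u_d)^2\,dx\,dt+\frac\alpha2\int_I|q|^2\,dt \tag{1a}$$

subject to the state equation

$$\partial_tu-\Delta u+d(x,u)=f+\sum_{i=1}^mq_i(t)g_i(x),\qquad u|_{\partial\Omega}=0,\qquad u(0)=0, \tag{1b}$$

the control constraints

$$q_{min}\le q(t)\le q_{max}\quad\text{a.e. in }I, \tag{1c}$$

and the state constraint

$$\int_\Omega u(t,x)\omega(x)\,dx\le b\quad\text{for all }t\in\bar I. \tag{1d}$$

We call the $g_i$ actuators and $\omega$ the sensor, and we assume that their supports have positive distance. This is the situation of a heater that must not overheat a region it does not touch. No time derivative of the left side of (1d) then contains the control, so the constraint has infinite order.

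Ludovici, Neitzel and Wollner [18] analyzed this class of problems for general $g_i$ and $\omega$ on smooth convex domains. Under the weak second order sufficient condition (SSC) of [7, 11], they obtained the order $k^{1/2}+h$ for the controls, up to logarithms. Here $k$ and $h$ are the temporal and spatial mesh sizes. This is the square root of the order for the state equation. The same order appears for distributed controls in [19], for the Stokes equations in [16], and for constraints pointwise in space and time in [8].

For ordinary differential equations, the full order of the Euler scheme was proved in [4, 12] for constraints of first order, where one differentiation exposes the control. Parabolic problems with first order constraints are studied in [5]. Betts and Campbell [3] observed that direct discretization can solve a heat control problem whose active constraint has a very high index. We know of no estimate beyond the square root rate for constraints of infinite order.

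Our main result, Theorem 19, is

$$\|\bar q-\bar q_{kh}\|_{L^2(I,\mathbb R^m)}\le c\,(k+h^2)\Big(\log\frac Tk+1\Big)^{\beta+7}, \tag{2}$$

where $\beta$ depends only on the actuators and the sensor. It uses the same SSC as [18], and it allows any number of boundary arcs and touch points. The restrictions are the following:

- the time grid is uniform and the initial state is zero;
- $d$ is entire in $u$ and $f$ is Gevrey regular in time (Assumption 1);
- the actuators and the sensor satisfy a geometric condition (Assumption 2);
- the bounds on the nearest actuator are inactive whenever (1d) is active (Assumption 6).

Theorem 21 shows that the grid matters. For one linear-quadratic problem satisfying all these assumptions, we bisect the time steps in $(T/2,T)$. The error is then not even $O(k^{1/2}|\log k|^{-6})$. Thus the temporal exponent of [18] is sharp on the grids admitted there, and refining half of a uniform grid can halve the order.

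The square root arises when an error of size $k+h^2$ in the constraint is compensated by a step towards a Slater point. We cancel this error by a control of almost the same size. Corrections of this kind are familiar in perturbation theory [6]. The difficulty is that a control of frequency $\xi$ reaches a sensor at distance $\delta$ damped by $e^{-\delta\sqrt{|\xi|/2}}$. We determine the range of the linearized control-to-output map. We then show that, on uniform grids, the discretization error lies in this range up to a quadratic remainder.

Output tracking in Gevrey classes goes back to the flatness method [13]; see also [2], and [14] for nonlinear equations in one dimension. Exact ranges for certain linear autonomous equations were obtained by Laplace transform in [10, 17]. Our linearized equation has a time dependent potential, which we control with a log-convex majorant. We also use Agmon's exponential weights [1], superapproximation [22], and pointwise Fourier majorants in the spirit of [15].

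Section 2 states the assumptions and Section 3 describes the discretization. Section 4 contains the analysis of the state equation. The two main theorems are proved in Section 5.

## 2. Assumptions and analytic setting

Let $H=L^2(\Omega)$ with norm $\|\cdot\|$, let $(v,w)=\int_\Omega vw\,dx$ and $V=H_0^1(\Omega)$, and let $A=-\Delta$ with Dirichlet conditions. We take $u_d\in L^2(I,H)$ and $q_{min}<q_{max}$ in $\mathbb R^m$, and we write $qg=\sum_iq_ig_i$. Controls are extended by zero to $\mathbb R$. Their norms in $L^1(I)$ and $L^2(I)$ are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\|\cdot\|_\infty$ denotes any supremum norm. Generic constants $c>0$ do not depend on $k$ or $h$.

We put $\langle\xi\rangle=1+|\xi|$ and $\hat v(s)=\int_{\mathbb R}e^{-st}v(t)\,dt$. Let $\mathcal D$ be the space of compactly supported functions on $\mathbb R$ of Gevrey order $5/4$. It contains plateau functions and is stable under differentiation and under multiplication by entire functions. Its elements satisfy $|\hat\chi(\mathrm i\xi)|\le ce^{-|\xi|^{3/4}}$.

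**Assumption 1.**

(i) *We have $d(x,u)=\sum_{l\ge1}d_l(x)u^l$ with $\sum_l\|d_l\|_\infty r^l<\infty$ for all $r>0$, and $\partial_ud\ge0$ for real $u$.*

(ii) *The source $f\in L^\infty(\mathbb R\times\Omega)$ vanishes for $t<0$ and for large $t$, and $\|\hat f(\mathrm i\xi)\|_\infty\le ce^{-|\xi|^{\gamma_0}}$ for some $\gamma_0>1/2$.*

**Assumption 2.** *The functions $g_i,\omega\in L^\infty(\Omega)$ have compact support in $\Omega$. With $g^*=\sum_i|g_i|$, we have $\delta:=\operatorname{dist}(\operatorname{supp}g^*,\operatorname{supp}\omega)>0$. The functions*

$$N(\tau)=\iint_{|x-y|\le\delta+\tau}\omega(x)g_1(y)\,dx\,dy,\qquad N^*(\tau)=\iint_{|x-y|\le\delta+\tau}|\omega(x)|g^*(y)\,dx\,dy$$

*satisfy $N(\tau)\sim c_0\tau^\beta|\log\tau|^{\beta'}$ and $N^*(\tau)=O(|N(\tau)|)$ as $\tau\downarrow0$, with $c_0\ne0$, $\beta>0$ and $\beta'\ge0$.*

**Remark 3.** Let $g_1$ and $\omega$ be characteristic functions of open semialgebraic sets with disjoint closures in $\Omega$, and let the other actuators be farther from the sensor than $g_1$. Then Assumption 2 holds, because volumes in a semialgebraic one-parameter family are polynomials in $\log\tau$ with Puiseux series as coefficients [9]. For two discs, $\beta=3$ and $\beta'=0$.

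With $\mathcal RF(t)=\int_{-\infty}^te^{-(t-\tau)A}F(\tau)\,d\tau$, the state equation reads $u=\mathcal R(f+qg-d(u))$. By the maximum principle and the implicit function theorem, it defines a smooth map

$$S\colon L^2(I,\mathbb R^m)\to L^\infty(I\times\Omega)\cap C(\bar I,H).$$

On the set $Q_{ad}$ given by (1c),

$$\|S(q)\|_\infty\le c,\qquad\|S'(q)p\|_\infty\le c\|p\|_1. \tag{3}$$

Moreover, $S'(q)$ is compact from $L^2(I,\mathbb R^m)$ to $C(\bar I,H)$. With $j(q)=J(q,S(q))$ and $G(q)=(S(q),\omega)\in C(\bar I)$, problem (1) becomes

$$\min j(q)\quad\text{subject to}\quad q\in Q_{ad},\quad G(q)\le b. \tag{$\mathbb P$}$$

### 2.1. Optimality conditions

Fix a feasible control $\bar q$. Let $\bar u=S(\bar q)$, and let $\mathcal T=\{t\in\bar I:G(\bar q)(t)=b\}$ be the contact set. It is a compact subset of $(0,T]$.

**Assumption 4.** *There is a finite measure $\bar\mu\ge0$ supported in $\mathcal T$ such that $\mathcal L(q)=j(q)+\langle\bar\mu,G(q)-b\rangle$ satisfies*

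$$\mathcal L'(\bar q)(q-\bar q)\ge0\quad\forall q\in Q_{ad},\qquad\mathcal L''(\bar q)p^2>0\quad\forall p\in C_{\bar q}\setminus\{0\}.$$

*Here $C_{\bar q}$ consists of those $p$ in the $L^2$ tangent cone to $Q_{ad}$ at $\bar q$ for which*

$$\mathcal L'(\bar q)p=0,\qquad G'(\bar q)p\le0\ \text{ on }\mathcal T,\qquad\langle\bar\mu,G'(\bar q)p\rangle=0.$$

This is [18, Assumption 13]. By (3) and the compactness of $S'(\bar q)$,

$$\mathcal L''(\bar q)p^2=\alpha\|p\|_2^2+Q(p) \tag{4}$$

with a weakly sequentially continuous quadratic form $Q$.

**Lemma 5.** *We have $\bar q\in H^1(I,\mathbb R^m)$.*

*Proof.* The component $\bar q_i$ is the projection of $-\alpha^{-1}(\bar z,g_i)$ onto its admissible interval. The adjoint state $\bar z\in L^2(I,V)$ has the source $\bar u-u_d+\bar\mu\omega$; see [18, Theorem 11]. Multiply $\bar z$ by a smooth spatial cutoff that equals one on $\operatorname{supp}g^*$ and zero on $\operatorname{supp}\omega$. The product solves a backward heat equation with source in $L^2(I,H)$ and terminal value zero. Hence it belongs to $H^1(I,H)$. ∎

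**Assumption 6.** *We have $q_{min,1}<\bar q_1(t)<q_{max,1}$ for all $t\in\mathcal T$.*

Assumptions 1, 2, 4 and 6 are in force from now on.

## 3. Discretization

Consider time grids $0=t_0<t_1<\dots$ of $\bar I$ with steps $k/2\le k_n\le k$, and set $\ell=\log(T/k)+1$. We identify a piecewise constant function with the sequence of its values $v^n$ on $(t_{n-1},t_n]$. The projection onto such functions by interval means is $\Pi_k$.

Let $V_h\subset V$ consist of continuous piecewise linear functions on a quasi-uniform, shape regular triangulation. Let $A_h$ be the discrete Laplacian and $P_h$ the $L^2$ projection. We define $v=\mathcal R_{kh}F$ by

$$\frac{v^n-v^{n-1}}{k_n}+A_hv^n=P_h(\Pi_kF)^n,\qquad v^0=0.$$

Its semidiscrete version, which we also refer to as the case $h=0$, is $\mathcal R_k$. The dG(0)cG(1) state $u_{kh}=S_{kh}(q)$ solves $u_{kh}=\mathcal R_{kh}(f+qg-d(u_{kh}))$.

Let $j_{kh}(q)=J(q,S_{kh}(q))$. Let $G_{kh}(q)$ be the continuous piecewise linear function with the values $(u_{kh}^n,\omega)$ at $t_n$. The discrete problem of [18] is then

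$$\min j_{kh}(q)\quad\text{subject to}\quad q\in Q_{ad},\quad G_{kh}(q)\le b. \tag{$\mathbb P_{kh}$}$$

We use three known results, from [20], [19, Section 5] and [21, Theorem 4.1], respectively.

**Proposition 7.**

(i) $\|(\mathcal R-\mathcal R_{kh})F\|_{L^2(I,H)}\le c(k+h^2)\|F\|_{L^2(I,H)}$.

(ii) *As operators on $L^\infty(I,H)$, the differences $\mathcal R-\mathcal R_k$ and $\mathcal R_k-\mathcal R_{kh}$ have norms at most $c\ell k$ and $c\ell h^2$.*

(iii) $\|S_{kh}(q)\|_\infty\le c$ *for $q\in Q_{ad}$.*

**Lemma 8.** *Let $k$ be small.*

(i) *If $\|a\|_\infty\le c$ and $v=w-\mathcal R_{kh}(av)$, then $\|v\|_{L^\infty(I,H)}\le c\|w\|_{L^\infty(I,H)}$.*

(ii) *On uniform grids, $\|\mathcal R_{kh}F\|_{L^\infty(I,H)}\le c\ell\|F\|_{L^\infty(I,L^1(\Omega))}$.*

(iii) *Let $y\in C(\bar I)$, and let $y_k$ be piecewise constant with $y_k^0=y(0)$. The piecewise linear interpolant of $(y_k^n)$ differs from $y$ by at most $3\|y-y_k\|_\infty$.*

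(iv) *For $q\in Q_{ad}$,*
$$\|S_{kh}(q)-S(q)\|_{L^\infty(I,H)}+\|G_{kh}(q)-G(q)\|_\infty\le c\ell(k+h^2).$$

*Proof.* Since $(1+k_nA_h)^{-1}$ is a contraction,

$$\|(\mathcal R_{kh}F)^n\|\le\int_0^{t_n}\|F\|\,dt. \tag{5}$$

Gronwall's lemma gives (i). The standard bound $\|v_h\|_\infty\le c\|A_hv_h\|$ implies $\|A_h^{-1}P_hF\|\le c\|F\|_{L^1(\Omega)}$. Together with $\|A_h(1+kA_h)^{-n}\|\le1/(nk)$, this gives (ii). For (iii), the oscillation of $y$ on each step is at most $2\|y-y_k\|_\infty$. Finally,

$$u_{kh}-u=(\mathcal R_{kh}-\mathcal R)(f+qg-d(u))-\mathcal R_{kh}(d(u_{kh})-d(u)),$$

so (iv) follows from (i), (iii) and Proposition 7. ∎

## 4. The state equation

### 4.1. Weighted resolvent estimates

For $\operatorname{Re}s\ge0$, put $R(s)=(s+A)^{-1}$, $R_h(s)=(s+A_h)^{-1}P_h$ and $\kappa=\kappa(s)=\operatorname{Re}\sqrt s$. Then

$$\kappa^2=\tfrac12(|s|+\operatorname{Re}s),\qquad\kappa^2\le|s|\le2\kappa^2.$$

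Let $\Gamma_z(x)=\frac1{2\pi}\mathrm K_0(z|x|)$ be the fundamental solution of $z^2-\Delta$ in $\mathbb R^2$. We write $\mathrm K_0,\mathrm K_1$ for the modified Bessel functions.

**Lemma 9.** *Let $\Phi\colon\mathbb R^2\to\mathbb R$ have Lipschitz constant at most $a<\kappa$, and put $\vartheta=1-a^2/\kappa^2$. Then*

$$\kappa\|e^\Phi R(s)F\|+\|e^\Phi R(s)F\|_\infty\le\frac c{\vartheta\kappa}\|e^\Phi F\|. \tag{6}$$

*If $ha/\vartheta$ is sufficiently small, then*

$$\|e^\Phi R_h(s)F\|\le\frac c{\vartheta\kappa^2}\|e^\Phi F\|,\qquad\|e^\Phi(R(s)-R_h(s))F\|\le\frac{ch^2}{\vartheta^3}\|e^\Phi F\|. \tag{7}$$

*The constants do not depend on $s$ or $\Phi$.*

*Proof.* Mollification at scale $1/a$ changes $\Phi$ by at most one, so we may assume $|D^2\Phi|\le ca^2$. Put

$$B(v,\varphi)=\int_\Omega(sv\bar\varphi+\nabla v\cdot\nabla\bar\varphi)\,dx,\qquad[v]_\Phi^2=\|e^\Phi\nabla v\|^2+\kappa^2\|e^\Phi v\|^2.$$

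Then $|B(v,\varphi)|\le2[v]_\Phi[\varphi]_{-\Phi}$. With $w=e^\Phi v$ and $\sqrt s=\kappa+\mathrm i\kappa'$, we have

$$\begin{aligned}\operatorname{Re}\big(\overline{\sqrt s}\,B(v,e^{2\Phi}v)\big)&\ge\kappa(\kappa^2+\kappa'^2-a^2)\|w\|^2+\kappa\|\nabla w\|^2-2|\kappa'|a\|w\|\|\nabla w\|\\&\ge\kappa\vartheta\big(\kappa^2\|w\|^2+\|\nabla w\|^2\big).\end{aligned}$$

Thus $|B(v,e^{2\Phi}v)|\ge c\vartheta[v]_\Phi^2$, and $v=R(s)F$ satisfies $[v]_\Phi\le c(\vartheta\kappa)^{-1}\|e^\Phi F\|$.

Next write $v=R(4\kappa^2)(F+(4\kappa^2-s)v)$. The kernel of $R(4\kappa^2)$ lies between $0$ and $\Gamma_{2\kappa}$, and $\|e^{\kappa|\cdot|}\Gamma_{2\kappa}\|_{L^2(\mathbb R^2)}=c/\kappa$. This completes (6).

Let $I_h$ be nodal interpolation. For $v_h\in V_h$, on each triangle,

$$|D^2(e^{2\Phi}v_h)|\le ce^{2\Phi}(a|\nabla v_h|+a^2|v_h|).$$

Interpolation and inverse estimates give $[(1-I_h)(e^{2\Phi}v_h)]_{-\Phi}\le cha[v_h]_\Phi$. For small $ha/\vartheta$, the form $B$ therefore has inf-sup constant at least $c\vartheta$ on $V_h$ in the norms $[\cdot]_{\pm\Phi}$. This proves the first bound in (7). It also proves the second one if $\kappa h\ge1$.

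Let $\kappa h\le1$ and $v_h=R_h(s)F$. Elliptic regularity for $e^\Phi v$ gives

$$\|e^\Phi D^2v\|\le c(\|e^\Phi F\|+\kappa[v]_\Phi)\le c\vartheta^{-1}\|e^\Phi F\|.$$

Hence $[v-I_hv]_\Phi\le ch\vartheta^{-1}\|e^\Phi F\|$, and quasi-optimality gives $[v-v_h]_\Phi\le ch\vartheta^{-2}\|e^\Phi F\|$. For $z=R(\bar s)(e^{2\Phi}(v-v_h))$, we have $\|e^\Phi(v-v_h)\|^2=B(v-v_h,z-I_hz)$. The interpolation bound for $z$ with the weight $-\Phi$ finishes the proof. ∎

Inverting the control-to-output map requires a finer weight than an exponential. Let $r_g$ and $r_\omega$ be the distances to $\operatorname{supp}g^*$ and $\operatorname{supp}\omega$. Fix $\zeta\in C_c^\infty(\Omega)$ equal to one near the convex hull of the two supports.

On the compact set $D=\bar\Omega\cap\operatorname{supp}(1-\zeta)$ we have $r_g>0$ and $r_g+r_\omega>\delta$. So there are $\theta\in(0,1)$ and $\delta_1>0$ such that

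$$\psi:=(\delta+\delta_1-\theta r_\omega)_+\quad\text{satisfies}\quad\psi+\delta_1\le\theta r_g\ \text{ on }D. \tag{8}$$

For $a>0$ define

$$w(a)=\Gamma_a*g^*,\qquad W(a)=w(a)+a^{-2}e^{-a\psi},\qquad M(a)=(W(a),|\omega|).$$

The second term of $W$ absorbs the effect of the boundary. Finally, put $\rho=\min(r_g,\psi)$. This function is nonnegative and 1-Lipschitz. It vanishes on $\operatorname{supp}g^*$ and is at least $\delta$ on $\operatorname{supp}\omega$.

**Lemma 10.** *For $a,a_1,a_2\ge1$, the following hold pointwise in $\Omega$.*

(i) *$W$ decreases in $a$, $W(1)\ge c$, $W(a)\le ca^{-2}$, and $W(a)\le ca^{-1/2}e^{-a\rho}$.*

(ii) $W(a_1)\le e^{c|a_1-a_2|}W(a_2)$.

(iii) *If $a_1\le a_2$ and $a\le a_2+\frac34a_1$, then $W(a_1)W(a_2)\le ca_1^{-2}W(a)$.*

(iv) *If $\kappa(s)\ge a$ and $|F|\le W(a)$, then $|R(s)F|\le c\kappa^{-1}W(a)$.*

(v) *If $\kappa(s)\ge1$, then $|R(s)g_i-\Gamma_{\sqrt s}*g_i|\le c\kappa^{-2}e^{-\kappa\psi}$ and $|R(s)g_i|\le cW(\kappa)$.*

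*Proof.* The formula $\mathrm K_0(z)=\int_0^\infty e^{-z\cosh t}dt$ shows that $|\Gamma_{\sqrt s}|\le\Gamma_\kappa$. It also shows that $w$ and $W$ are decreasing and log-convex in $a\in(0,\infty)$.

Since $\int\Gamma_a=a^{-2}$, we have $W(a)\le ca^{-2}$ for all $a>0$. Since $\mathrm K_0(t)\le ct^{-1/2}e^{-t}$, we have $w(a)\le ca^{-1/2}e^{-ar_g}$. Also $w(1)\ge c$ in $\Omega$. This proves (i).

For $a\ge1$, log-convexity gives $-\partial_a\log W(a)\le2\log(W(1/2)/W(1))\le c$. This proves (ii), and the same bound holds for $w$. Log-convexity also gives

$$W(a_1)W(a_2)\le W(\tfrac14a_1)\,W(a_2+\tfrac34a_1),$$

which proves (iii).

We next show that, for $\kappa\ge a$ and $F$ extended by zero outside $\Omega$,

$$|F|\le e^{-\theta ar_g}\quad\Longrightarrow\quad|R(s)F-\Gamma_{\sqrt s}*F|\le c\kappa^{-1}a^{-2}e^{-a\psi}. \tag{9}$$

We have $\kappa|\Gamma_{\sqrt s}(x)|+|\nabla\Gamma_{\sqrt s}(x)|\le c|x|^{-1}e^{-\theta\kappa|x|}$. Hence $v=\Gamma_{\sqrt s}*F$ satisfies $\kappa|v|+|\nabla v|\le ce^{-\theta ar_g}$. By (8), $e^{-\theta ar_g}\le ca^{-2}e^{-a\psi}$ on $D$. Now (9) follows from

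$$R(s)F-v=(\zeta-1)v+R(s)\big[(1-\zeta)F+2\nabla\zeta\cdot\nabla v+v\Delta\zeta\big]$$

and from (6) with $\Phi=a\psi$, for which $\vartheta\ge1-\theta^2$. Taking $a=\kappa$ proves (v).

For (iv), split $F=F_1+F_2$ with $|F_1|\le w(a)$ and $|F_2|\le a^{-2}e^{-a\psi}$. Apply (6) with $\Phi=a\psi$ to $F_2$, and apply (9) to $F_1$. The remaining term satisfies

$$|\Gamma_{\sqrt s}*F_1|\le\Gamma_\kappa*\Gamma_a*g^*=\frac{w(a)-w(\kappa)}{\kappa^2-a^2}\le\frac c\kappa w(a).$$

For $\kappa=a$ the quotient is understood as a limit. ∎

**Lemma 11.** *Let $K(s)=(R(s)g_1,\omega)$. There is $\kappa_0\ge1$ such that, for $\operatorname{Re}s\ge0$ and $\kappa\ge\kappa_0$,*

$$c^{-1}M(\kappa)\le|K(s)|\le cM(\kappa),\qquad c^{-1}\kappa^{-\beta-1}e^{-\delta\kappa}\le M(\kappa)\le ce^{-\delta\kappa}.$$

*Proof.* Both upper bounds follow from Lemma 10. With $z=\sqrt s$, the same lemma gives $K(s)=(\Gamma_z*g_1,\omega)+O(e^{-(\delta+\delta_1)\kappa})$. Integration by parts yields

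$$(\Gamma_z*g_1,\omega)=\frac z{2\pi}\int_0^\infty\mathrm K_1(z(\delta+\tau))N(\tau)\,d\tau.$$

Insert $\mathrm K_1(y)=\sqrt{\pi/(2y)}\,e^{-y}(1+O(1/|y|))$ and substitute $\tau=t/\kappa$. By Assumption 2, $N(t/\kappa)/N(1/\kappa)\to t^\beta$ and $N^*(t/\kappa)\le c(1+t)^\beta|N(1/\kappa)|$. Dominated convergence gives, uniformly for $|\arg z|\le\pi/4$,

$$(\Gamma_z*g_1,\omega)=\sqrt{\frac z{8\pi\delta}}\,\frac{e^{-\delta z}N(1/\kappa)}\kappa\Big(\int_0^\infty e^{-tz/\kappa}t^\beta\,dt+o(1)\Big).$$

The integral is a fixed positive multiple of $(\kappa/z)^{\beta+1}$. So $|K(s)|$ is bounded below by a multiple of $\kappa^{-1/2}e^{-\delta\kappa}|N(1/\kappa)|$. The same computation with $z=\kappa$ and $N^*$ bounds $M(\kappa)$ above by a multiple of this quantity. Both lower bounds follow. ∎

### 4.2. Regularity in time

We extend $\bar u$ to $\mathbb R$ as the solution of $\bar u=\mathcal R(f+\bar qg-d(\bar u))$ that vanishes for $t\le0$, and we put $\bar d=\partial_ud(\cdot,\bar u)$. With $a(\xi)=\max(1,\sqrt{|\xi|/2})$, let $X$ be the space of functions $v$ on $\mathbb R\times\Omega$ such that

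$$|\hat v(\mathrm i\xi)|\le c\langle\xi\rangle^{-1}W(a(\xi))\quad\text{in }\Omega.$$

By Lemma 10(ii), $W(a)\ge c^{-1}e^{-ca}$. Hence $f\in X$ and $\mathcal D\subset X$.

**Theorem 12.** *The space $X$ is an algebra, and it contains $\bar u$, $d(\bar u)$ and $\bar d-d_1$. In particular, $G(\bar q)$ is smooth on $\bar I$.*

*Proof. Step 1: an unweighted bound.* By monotonicity, $\bar u$ is bounded and decays exponentially in $H$. Since $|d(\bar u)|\le c|\bar u|$, maximal $L^2$ regularity gives $e^{\eta t}\bar u\in H^1(\mathbb R,H)$ for small $\eta>0$. By Lemma 5, $F=f+\bar qg-d(\bar u)$ is therefore integrable and of bounded variation with values in $H$. Thus $\|\hat F(\mathrm i\xi)\|\le c\langle\xi\rangle^{-1}$. Estimate (6) with $\Phi=0$, and $H^2$ regularity for bounded $\xi$, give

$$\|\hat{\bar u}(\mathrm i\xi)\|_\infty\le c\langle\xi\rangle^{-3/2}. \tag{10}$$

So $\bar u$ belongs to the Banach algebra $\mathcal A$ of functions with $|\hat v(\mathrm i\xi,x)|\le\gamma(\xi)$ for some $\gamma\in L^1(\mathbb R)$, normed by $\inf\|\gamma\|_{L^1}$.

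*Step 2: equivalent norms on $X$.* For $L\ge1$ and $\kappa=\sqrt{|\xi|/2}$, put

$$a_L(\xi)=\max\Big(1,\frac{\kappa^{3/2}}{(\kappa+L^3)^{1/2}}\Big),\qquad m_L(\xi)=\langle\xi\rangle^{-3/2}+\frac1{L^2+|\xi|},\qquad\Theta_L=m_LW(a_L).$$

We have $a-L^3\le a_L\le a$. By Lemma 10(ii), the norm $\|v\|_L=\operatorname{ess\,sup}|\hat v(\mathrm i\xi,x)|/\Theta_L(\xi,x)$ therefore makes $X$ a Banach space. In the rest of the proof, constants do not depend on $L$.

For $\kappa\le L$ we have $a_L=1$, and for $\kappa\ge L$ we have $\kappa/(2L)\le a_L\le\kappa$. Consequently,

$$\int_{\mathbb R}m_La_L^{-2}\,d\xi\le c. \tag{11}$$

The function $a_L$ is nondecreasing in $|\xi|$, while $a_L/|\xi|^{3/4}$ is nonincreasing. For $|\eta|\le|\xi-\eta|$, this gives

$$a_L(\xi)\le a_L(\xi-\eta)\Big(1+\frac{3|\eta|}{4|\xi-\eta|}\Big)\le a_L(\xi-\eta)+\tfrac34a_L(\eta).$$

In the same region $m_L(\xi-\eta)\le cm_L(\xi)$. Lemma 10(iii) now yields

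$$\Theta_L(\eta)\Theta_L(\xi-\eta)\le cm_L(\eta)a_L(\eta)^{-2}\Theta_L(\xi).$$

By symmetry and (11), $\Theta_L*\Theta_L\le c\Theta_L$. Thus $\|v_1v_2\|_L\le c\|v_1\|_L\|v_2\|_L$. Also $\|v\|_{\mathcal A}\le c\|v\|_L$ by (11). Since $d$ is entire, it is bounded and Lipschitz on balls of both algebras, uniformly in $L$.

*Step 3: a fixed point.* Let $P$ be the Fourier projection onto $\kappa>L$. Then $\bar u$ is a fixed point in $\mathcal A$ of

$$\Psi(v)=(1-P)\bar u+P\mathcal R(f+\bar qg)-P\mathcal Rd(v).$$

By Lemma 10(iv), $P\mathcal R$ has norm at most $c/L$ in both algebras. The first two terms of $\Psi$ together have $\|\cdot\|_L$-norm at most some $c_1$. This follows from (10), from $\|f\|_L\le c$, and from Lemma 10(v), because $|\hat{\bar q}(\mathrm i\xi)|\le c/|\xi|\le cm_L(\xi)$ for $\kappa>L$.

For large $L$, the map $\Psi$ is therefore a contraction of the ball $\|v\|_L\le c_1+1$. It also has Lipschitz constant less than one on a fixed ball of $\mathcal A$ containing this ball and $\bar u$. Its fixed point in $X$ must then equal $\bar u$. The other claims follow from the algebra property and Lemma 10(i). ∎

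### 4.3. The range of the linearized control-to-output map

From now on $s=\sigma+\mathrm i\xi$ with $\sigma>\kappa_0^2$. We use three spaces:

- $L^2_\sigma$ consists of scalar functions $p$ with $e^{-\sigma t}p\in L^2(\mathbb R)$;
- $\mathcal Y$ consists of scalar functions $\phi$ with $\|\phi\|_{\mathcal Y}^2=\int_{\mathbb R}|\hat\phi(s)|^2M(\kappa(s))^{-2}\,d\xi<\infty$;
- $Y$ consists of functions $v$ with $|\hat v(s)|\le\gamma(\xi)W(\kappa(s))$ in $\Omega$ for some $\gamma\in L^2(\mathbb R)$, normed by $\inf\|\gamma\|_{L^2}$.

We have $\mathcal D\subset\mathcal Y$, and

$$|\kappa(s)^2-\kappa(s-\mathrm i\eta)^2|\le|\eta|/2. \tag{12}$$

Lemma 10(ii) thus gives $M(\kappa(s-\mathrm i\eta))\le e^{c\sqrt{|\eta|}}M(\kappa(s))$. For $\chi\in\mathcal D$, the inequalities of Young and Cauchy–Schwarz then yield

$$\|\chi\phi\|_{\mathcal Y}+\sup_\xi\frac{|\widehat{\chi\phi}(s)|}{M(\kappa(s))}\le c_\chi\|\phi\|_{\mathcal Y}. \tag{13}$$

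For $p\in L^2_\sigma$, define $\mathcal Gp=(v,\omega)$, where $v=\mathcal R(pg_1-\bar dv)$. If $p$ vanishes for $t<0$, then $\mathcal Gp=G'(\bar q)(p\mathbf e_1)$ on $\bar I$, with $\mathbf e_1$ the first unit vector of $\mathbb R^m$. We call a linear operator causal if it preserves vanishing on $(-\infty,t)$ for every $t$.

**Theorem 13.** *For all large $\sigma$, the map $\mathcal G\colon L^2_\sigma\to\mathcal Y$ is an isomorphism, and both $\mathcal G$ and $\mathcal G^{-1}$ are causal.*

*Proof.* The constants in this proof do not depend on $\sigma$. Let $v\in Y$ have the majorant $\gamma$. By (12), $\kappa(s)$ is at most the larger of $\kappa(s-\mathrm i\eta)$ and $a(\eta)$ plus half the smaller. By Theorem 12 and Lemma 10(iii), the product $(\bar d-d_1)v$ therefore has the majorant

$$c\int_{\mathbb R}\gamma(\xi-\eta)\langle\eta\rangle^{-1}\big(\langle\eta\rangle^{-1}+\langle\xi-\eta\rangle^{-1}\big)\,d\eta.$$

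Its $L^2$ norm is at most $c\|\gamma\|_{L^2}$, because $\langle\cdot\rangle^{-1}\in L^2$. So multiplication by $\bar d$ is bounded on $Y$.

By Lemma 10(iv) and (v), $\mathcal R$ has norm at most $c\sigma^{-1/2}$ on $Y$, and $\|\mathcal R(pg_1)\|_Y\le c\|p\|_{L^2_\sigma}$. The series $\sum_{l\ge0}(-\mathcal R\bar d)^l\mathcal R(pg_1)$ hence gives $\mathcal G=\mathcal K+\mathcal N$. Here $\mathcal K$ is the multiplier $K(s)$, and $\mathcal N\colon L^2_\sigma\to\mathcal Y$ has norm at most $c\sigma^{-1/2}$. Both are causal. By Lemma 11, $\mathcal K$ is an isomorphism with $\|\mathcal K^{-1}\|\le c$.

For $\eta>0$, the function $e^{-\eta z^{3/4}}/K(z)$ is bounded and holomorphic in $\operatorname{Re}z\ge\sigma$. It is thus a causal multiplier by the Paley–Wiener theorem; compare [17, Lemma 3.5]. Letting $\eta\downarrow0$ shows, by dominated convergence, that $\mathcal K^{-1}$ is causal. The Neumann series for $(1+\mathcal K^{-1}\mathcal N)^{-1}\mathcal K^{-1}$ completes the proof. ∎

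By Lemma 5 and Assumption 6, there are $\tau,\eta_0>0$ with the following property. The closed $\tau$-neighborhood $E$ of $\mathcal T$ lies in $(0,\infty)$, and $\bar q_1$ has distance at least $2\eta_0$ from its bounds on $E\cap\bar I$. Let $U$ be the intersection of $\bar I$ with the open $\tau/2$-neighborhood of $\mathcal T$.

**Corollary 14.** *For every $\phi\in\mathcal Y$ there is $p$ supported in $E$ with $\mathcal Gp=\phi$ on $U$ and $\|p\|_2\le c\|\phi\|_{\mathcal Y}$. Moreover, there is a bounded $p^\circ$ supported in $E$ with $\mathcal Gp^\circ\le-1$ on $U$.*

*Proof.* The set $E$ is a finite union of disjoint intervals $E_1,E_2,\dots$, which we order in time. Choose $\chi_l\in\mathcal D$ supported in $E_l$ and equal to one on $U\cap E_l$. Put

$$p_l=1_{E_l}\,\mathcal G^{-1}\big[\chi_l\big(\phi-\mathcal G(p_1+\dots+p_{l-1})\big)\big].$$

By causality and (13), $p=\sum_lp_l$ has the stated properties. To obtain $p^\circ$, take $\phi\in\mathcal D$ equal to $-2$ on $\bar I$, truncate $p$ at a large height, and use (3). ∎

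### 4.4. Error estimates for the discretization

In this subsection the grid is uniform, and we extend it to $t_n=nk$, $n\in\mathbb Z$. Put

$$\varepsilon=(k+h^2)\ell^{\beta+7},\qquad\Lambda=3\ell/\delta,\qquad\lambda(\xi)=\min\big(\sqrt{|\xi|/2},\Lambda\big).$$

For a sequence $v$, let $\tilde v(s)=k\sum_ne^{-st_n}v^n$. Define

$$\|F\|_Z^2=\int_{\mathbb R}\|e^{\lambda(\xi)\rho}\hat F(s)\|^2\,d\xi,\qquad\|v\|_{Z_k}^2=\int_{-\pi/k}^{\pi/k}\|e^{\lambda(\xi)\rho}\tilde v(s)\|^2\,d\xi.$$

On sequences, $\mathcal R_{kh}$ acts as the causal multiplier $R_h(s_k)$, where $s_k=(1-e^{-sk})/k$. We write $\mathcal I_kv=(v(t_n))_n$.

**Lemma 15.** *Let $\varepsilon$ be small, depending on $\sigma$.*

(i) $\|\mathcal R_{kh}((\Pi_k\bar d)v)\|_{Z_k}\le c\sigma^{-1}\|v\|_{Z_k}$, *with $c$ independent of $\sigma$.*

(ii) $\|\mathcal R_{kh}F-\Pi_k\mathcal RF\|_{Z_k}+\|(\mathcal I_k-\Pi_k)\mathcal RF\|_{Z_k}\le c\ell^6(k+h^2)\|F\|_Z$.

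(iii) *If $\|v\|_{Z_k}\le1$, there is $\phi\in\mathcal Y$ with $\|\phi\|_{\mathcal Y}\le c\ell^{\beta+1}$ and $|(v^n,\omega)-\phi(t_n)|\le ck^2$ for $t_n\in\bar I$. Moreover, $|(v^n,\omega)|\le c$ at these nodes.*

*Proof.* For small $k$ and $|\xi|\le\pi/k$, we have $\operatorname{Re}s_k\ge3\sigma/4$ and

$$|s_k|\ge e^{-\sigma k/2}\,\frac2k\Big|\sin\frac{\xi k}2\Big|\ge\min(|\xi|,2\Lambda^2)-\frac\sigma4.$$

The last step holds because the middle term increases with $|\xi|$ and $k\Lambda^3\to0$. Hence $\kappa(s_k)^2-\lambda(\xi)^2\ge\sigma/4$. The same is true for $\kappa(s)$ and all $\xi$. Since $h\Lambda^3$ is small, Lemma 9 applies at $s$ and $s_k$ with $\Phi=\lambda(\xi)\rho$ and

$$\vartheta\kappa^2\ge\sigma/4,\qquad\vartheta\ge1/(5\Lambda^2). \tag{14}$$

(i) By (7) and (14), $\mathcal R_{kh}$ has norm at most $c/\sigma$ on $Z_k$. Fourier inversion gives

$$(\Pi_k\bar d)^n=d_1+\int_{\mathbb R}e^{\mathrm i\eta t_n}F_\eta\,d\eta,\qquad|F_\eta|\le c\langle\eta\rangle^{-5/4}e^{-\rho\sqrt{|\eta|/2}},$$

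by Theorem 12 and Lemma 10(i). Multiplication by $e^{\mathrm i\eta t_n}$ shifts the frequency by $\eta$. Such a shift changes the periodic extension of $\lambda|_{[-\pi/k,\pi/k]}$ by at most $\sqrt{|\eta|/2}$. So multiplication by $\Pi_k\bar d$ has norm at most $\|d_1\|_\infty+c\int\langle\eta\rangle^{-5/4}d\eta$ on $Z_k$.

(ii) For $0<\tau<1$, let $F^{(\tau)}=(F(t_n-k\tau))_n$. The Fourier coefficients of $\tau\mapsto e^{sk\tau}\widetilde{F^{(\tau)}}(s)$ are $\hat F(s+2\pi\mathrm il/k)$, $l\in\mathbb Z$. For $|\xi|\le\pi/k$ we have $\lambda(\xi)\le\lambda(\xi+2\pi l/k)$. Parseval's identity thus gives

$$\int_0^1\|F^{(\tau)}\|_{Z_k}^2\,d\tau\le\|F\|_Z^2.$$

In particular $\|\Pi_kF\|_{Z_k}\le\|F\|_Z$. Let $v=\mathcal RF$ and

$$z=(\mathcal I_k-\Pi_k)v=k\int_0^1(1-\tau)(\partial_tv)^{(\tau)}\,d\tau.$$

By (6) and (14), $\|z\|_{Z_k}\le k\|\partial_tv\|_Z\le ck\Lambda^2\|F\|_Z$.

Averaging $\partial_tv+Av=F$ over each time step gives $(s_k+A)\widetilde{\Pi_kv}=\widetilde{\Pi_kF}-s_k\tilde z$. The transform of $\mathcal R_{kh}F-\Pi_kv$ is therefore

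$$(R_h(s_k)-R(s_k))\widetilde{\Pi_kF}+s_kR(s_k)\tilde z.$$

Lemma 9 bounds the corresponding norm by $c(h^2\Lambda^6+k\Lambda^4)\|F\|_Z$.

(iii) Put $y^n=(v^n,\omega)$. Since $\rho\ge\delta$ on $\operatorname{supp}\omega$,

$$y^n=\frac1{2\pi}\int_{-\pi/k}^{\pi/k}e^{st_n}\tilde y(s)\,d\xi,\qquad\int_{-\pi/k}^{\pi/k}e^{2\delta\lambda(\xi)}|\tilde y(s)|^2\,d\xi\le c.$$

Define $\hat\phi(s)=\tilde y(s)$ for $|\xi|\le2\Lambda^2$, and $\hat\phi(s)=0$ otherwise. The omitted frequencies contribute at most $ck^{-1/2}e^{-\delta\Lambda}\le ck^2$ to $y^n$, and the retained ones contribute at most $c$. On the retained frequencies $\kappa(s)\le\lambda(\xi)+\sqrt\sigma$. Lemma 11 then gives $\|\phi\|_{\mathcal Y}\le c\Lambda^{\beta+1}$. ∎

We now fix $\sigma$ so large that Theorem 13 applies and $c\sigma^{-1}\le1/2$ in Lemma 15(i). The next theorem places the error in the constraint in the range of $\mathcal G$, up to a quadratic remainder.

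**Theorem 16.** *For small $\varepsilon$ there is a real $\phi\in\mathcal Y$ with $\|\phi\|_{\mathcal Y}\le c\varepsilon$ such that*

$$|G_{kh}(\bar q)(t_n)-G(\bar q)(t_n)-\phi(t_n)|\le c\varepsilon^2\qquad\text{for all }t_n\in\bar I.$$

*Proof.* Let $\chi\in\mathcal D$ equal one on $\bar I$, and put $F=f+\bar qg-\chi d(\bar u)$. Then $\mathcal RF=\bar u$ on $\bar I$. By Theorem 12, $e^{-\sigma t}(f-\chi d(\bar u))\in X$. Since $\rho=0$ on $\operatorname{supp}g^*$, Lemma 10(i) gives $\|F\|_Z\le c$.

Let $u_{kh}=S_{kh}(\bar q)$, $e=u_{kh}-\Pi_k\bar u$ and $e_0=\mathcal R_{kh}F-\Pi_k\mathcal RF$. On $I$,

$$e=e_0-\mathcal R_{kh}\big((\Pi_k\bar d)e+r\big),\qquad r=\Pi_k\big[d(u_{kh})-d(\bar u)-(\Pi_k\bar d)(u_{kh}-\bar u)\big].$$

The expression in square brackets is bounded by $c|u_{kh}-\bar u|^2+|\bar d-\Pi_k\bar d||u_{kh}-\bar u|$. As $\partial_ud(u_{kh})$ is piecewise constant in time,

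$$\|\bar d-\Pi_k\bar d\|_{L^\infty(I,H)}\le2\|\bar d-\partial_ud(u_{kh})\|_{L^\infty(I,H)}.$$

Lemma 8(iv) therefore gives $\|r\|_{L^\infty(I,L^1(\Omega))}\le c\ell^2(k+h^2)^2$.

By Lemma 15(i), the equation $e_1=e_0-\mathcal R_{kh}((\Pi_k\bar d)e_1)$ is solved by a Neumann series in $Z_k$. The solution vanishes for $n\le0$, and $\|e_1\|_{Z_k}\le c\ell^6(k+h^2)$ by Lemma 15(ii). By Lemma 8(i) and (ii),

$$\|e-e_1\|_{L^\infty(I,H)}\le c\ell^3(k+h^2)^2.$$

Thus $u_{kh}^n-\bar u(t_n)$ agrees with $e_1-(\mathcal I_k-\Pi_k)\mathcal RF$ up to $O(\varepsilon^2)$. Apply Lemma 15(ii) and (iii) to this sequence. ∎

**Lemma 17.** *For small $\varepsilon$, the maps $j_{kh}-j$ and $G_{kh}-G$ are Lipschitz with constant $c\varepsilon$ from $(Q_{ad},\|\cdot\|_2)$ to $\mathbb R$ and $C(\bar I)$, respectively.*

*Proof.* We bound the derivatives at $q\in Q_{ad}$ in a direction $p$ with $\|p\|_2=1$. Let $v=S'(q)p$ and $v_{kh}=S_{kh}'(q)p$. Let $a=\partial_ud(S(q))$ and $a_{kh}=\partial_ud(S_{kh}(q))$. Then $v_{kh}-v=e_1+e_2$, where

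$$e_1=(\mathcal R_{kh}-\mathcal R)(pg),\qquad e_2=\mathcal R(av)-\mathcal R_{kh}(a_{kh}v_{kh}).$$

Proposition 7 gives $\|e_1\|_{L^2(I,H)}\le c(k+h^2)$. Furthermore,

$$e_2=(\mathcal R-\mathcal R_{kh})(av)-\mathcal R_{kh}\big[(a_{kh}-a)v+a_{kh}e_1\big]-\mathcal R_{kh}(a_{kh}e_2).$$

By (3), (5), Proposition 7 and Lemma 8, $\|e_2\|_{L^\infty(I,H)}\le c\ell(k+h^2)$. Together with Lemma 8(iv), these bounds prove the claim for $j_{kh}-j$.

For $G_{kh}-G$, Lemma 8(iii) handles the contribution of $e_2$. Since $\|pg\|_Z\le c$, Lemma 15 gives $|(e_1(t_n),\omega)|\le c\varepsilon$. Finally, the transform of $(\mathcal R(pg),\omega)$ is bounded by $ce^{-\delta\kappa}|\hat p|$. So this function has a bounded derivative on $\bar I$, and its interpolation error is $O(k)$. ∎

## 5. Convergence analysis

### 5.1. Uniform time grids

We first construct a discretely feasible control that satisfies complementarity with $\bar\mu$ up to second order.

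**Proposition 18.** *For uniform time grids and small $\varepsilon$, there is a control $\tilde q$ feasible for $(\mathbb P_{kh})$ such that*

$$\|\tilde q-\bar q\|_2\le c\varepsilon,\qquad\mathcal L'(\bar q)(\tilde q-\bar q)=0,\qquad\langle\bar\mu,b-G_{kh}(\tilde q)\rangle\le c\varepsilon^2.$$

*Proof.* Take $\phi$ from Theorem 16. Corollary 14 gives $p$ supported in $E$ with $\mathcal Gp=-\phi$ on $U$ and $\|p\|_2\le c\varepsilon$. Its truncation $p'$ at $\pm\eta_0$ satisfies $\|p-p'\|_1\le\|p\|_2^2/\eta_0\le c\varepsilon^2$. Put

$$\tilde q=\bar q+(p'+C\varepsilon^2p^\circ)\mathbf e_1\quad\text{on }I.$$

For $\varepsilon$ small depending on $C$, we have $\tilde q\in Q_{ad}$ and $\|\tilde q-\bar q\|_2\le c\varepsilon$, with $c$ independent of $C$. The bounds on $\bar q_1$ are inactive on $E$, so $\mathcal L'(\bar q)(\tilde q-\bar q)=0$.

Lemma 17 and Taylor's formula give

$$G_{kh}(\tilde q)=G_{kh}(\bar q)+G'(\bar q)(\tilde q-\bar q)+O(\varepsilon^2).$$

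At the nodes in $U$, Theorem 16 and (3) turn this into

$$G_{kh}(\tilde q)=G(\bar q)+C\varepsilon^2\mathcal Gp^\circ+O(\varepsilon^2), \tag{15}$$

with a remainder bound independent of $C$. Fix $C$ so large that the right side is at most $G(\bar q)$. On $\bar I\setminus U$, the function $G(\bar q)$ stays a fixed distance below $b$, and $G_{kh}(\tilde q)-G(\bar q)=O(\varepsilon)$. So $\tilde q$ is feasible.

The nodes adjacent to any $t\in\mathcal T$ lie in $U$. The smooth function $G(\bar q)$ has interpolation error $O(k^2)$. Interpolating (15) thus gives $G_{kh}(\tilde q)\ge b-c\varepsilon^2$ on $\mathcal T$. ∎

**Theorem 19.** *Let Assumptions 1, 2, 4 and 6 hold for problem (1), and let the time grid be uniform. There are $r,\varepsilon_0,c>0$ with the following property whenever $(k+h^2)\ell^{\beta+7}\le\varepsilon_0$. Problem $(\mathbb P_{kh})$, restricted to $\|q-\bar q\|_2\le r$, has a solution. Every such solution $\bar q_{kh}$ is a local solution of $(\mathbb P_{kh})$, and*

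$$\|\bar q-\bar q_{kh}\|_{L^2(I,\mathbb R^m)}+\|\bar u-S_{kh}(\bar q_{kh})\|_{L^\infty(I,H)}\le c\,(k+h^2)\Big(\log\frac Tk+1\Big)^{\beta+7}.$$

*Proof.* Let $q$ be feasible for $(\mathbb P_{kh})$ with $j_{kh}(q)\le j_{kh}(\tilde q)$, and put $\varrho=\|q-\bar q\|_2$. With $\mathcal L_{kh}=j_{kh}+\langle\bar\mu,G_{kh}-b\rangle$, Proposition 18 gives

$$\mathcal L_{kh}(q)+\langle\bar\mu,b-G_{kh}(q)\rangle\le\mathcal L_{kh}(\tilde q)+c\varepsilon^2,\qquad\mathcal L(\tilde q)\le\mathcal L(\bar q)+c\varepsilon^2.$$

By Lemma 17,

$$\mathcal L(q)-\mathcal L(\bar q)+\langle\bar\mu,b-G_{kh}(q)\rangle\le c\varepsilon(\varepsilon+\varrho). \tag{16}$$

We claim that there are $r,\varepsilon_0,c$ such that $\varrho\le r$ and $\varepsilon\le\varepsilon_0$ imply $\varrho\le c\varepsilon$. Otherwise there are discretizations and such controls $q_\nu$ with $\varrho_\nu\to0$ and $\varepsilon_\nu/\varrho_\nu\to0$. We may assume that $p_\nu=(q_\nu-\bar q)/\varrho_\nu$ converges weakly to some $p$. This limit is tangent to $Q_{ad}$.

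Taylor's formula in (16) gives

$$\frac1{\varrho_\nu}\Big[\mathcal L'(\bar q)p_\nu+\Big\langle\bar\mu,\frac{b-G_{kh}(q_\nu)}{\varrho_\nu}\Big\rangle\Big]+\frac12\mathcal L''(\bar q)p_\nu^2\le o(1). \tag{17}$$

Both terms in the bracket are nonnegative, so both tend to zero. By Lemma 8(iv) and the compactness of $G'(\bar q)$,

$$0\le\frac{b-G_{kh}(q_\nu)}{\varrho_\nu}\longrightarrow-G'(\bar q)p\quad\text{uniformly on }\mathcal T.$$

Hence $p\in C_{\bar q}$. By (4) and (17), $\alpha+Q(p)\le0$. So $p\ne0$, and $\|p\|_2\le1$ gives $\mathcal L''(\bar q)p^2\le0$. This contradicts Assumption 4 and proves the claim.

Decrease $\varepsilon_0$ so that $c\varepsilon_0<r$ and $\|\tilde q-\bar q\|_2\le r$. The restricted problem is then feasible. It has a solution because $S_{kh}(q)$ depends only on finitely many means of $q$. By the claim, every solution lies within $c\varepsilon<r$ of $\bar q$, and so it is a local solution of $(\mathbb P_{kh})$. The bound for the states follows from (3) and Lemma 8(iv). ∎

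**Remark 20.** Moving a control $q$ towards $\Pi_kq$ leaves the discrete state unchanged and lowers the cost, unless $q=\Pi_kq$. So $\bar q_{kh}$ is piecewise constant. The order in $k$ is therefore optimal up to the logarithm whenever $\bar q$ is not constant.

### 5.2. Time grids with one change of step size

Let $m=1$, $d=0$, $b=1$ and $q_{max}=-q_{min}=1$. Let $g_1,\omega$ be any pair satisfying Assumption 2. Having compact support, $\omega$ is not an eigenfunction of $A$. So there are eigenfunctions $\varphi_1,\varphi_2$ with eigenvalues $\lambda_1\ne\lambda_2$ and $(\varphi_1,\omega)=(\varphi_2,\omega)=1$.

Let $I_0=[T/4,3T/4]$. Choose $y\in\mathcal D$ supported in $I$, with $0\le y\le1$ and $y=1$ on $I_0$. Put

$$\bar u=y(t)\big(\varphi_1+t(\varphi_2-\varphi_1)\big),\qquad f=\partial_t\bar u+A\bar u,\qquad u_d=\bar u+1_{I_0}\omega. \tag{18}$$

Then $G(q)=y+\mathcal Gq$. For $\bar\mu=1_{I_0}\,dt$ we find

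$$\mathcal L(q)=j(0)+\tfrac12\|\mathcal R(qg_1)\|_{L^2(I,H)}^2+\tfrac\alpha2\|q\|_2^2.$$

So $\bar q=0$ is the unique solution, and Assumptions 1, 2, 4 and 6 hold. The discrete problems are strictly convex. They are feasible for small $h\le k$, as a small multiple of $p^\circ$ shows.

**Theorem 21.** *For the data (18), let $k=k_\nu=2^{-\nu}T$ and $0\le h_\nu\le k_\nu$. On the uniform grid with step $k_\nu$, the control error is $O(k_\nu\nu^{\beta+7})$. On the grid with step $k_\nu$ in $(0,T/2)$ and step $k_\nu/2$ in $(T/2,T)$, the discrete solutions $q_\nu$ satisfy*

$$\limsup_{\nu\to\infty}\;k_\nu^{-1/2}\,\nu^6\,\|\bar q-q_\nu\|_2=\infty.$$

*Proof.* The first statement follows from Theorem 19, whose proof includes the case $h=0$. We prove the second.

*Step 1: expansion of the discrete problem.* Let $\gamma=1$ on $(0,T/2)$ and $\gamma=1/2$ on $(T/2,T)$. Averaging the state equation over each step gives

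$$\mathcal R_kf-\mathcal I_k\bar u=-\mathcal R_kA(\mathcal I_k-\Pi_k)\bar u=-\tfrac k2\mathcal R_k(\gamma A\partial_t\bar u)+O(k^2).$$

Put $\phi=-\frac12(\mathcal R(\gamma A\partial_t\bar u),\omega)$. This function is continuous, and it is smooth on each closed half of $\bar I$. Its derivative jumps by $(\lambda_2-\lambda_1)/4\ne0$ at $T/2$. By Proposition 7(ii), $G_{kh}(0)=y+k\phi+O(k^2\ell)$.

The linear part of $G_{kh}$ differs from $\mathcal G$ by $O(k\ell)$ as a map $L^\infty(I)\to C(\bar I)$. By (5), it differs by $O(1)$ as a map $L^1(I)\to C(\bar I)$. Splitting $q$ at the height $\|q\|_2/\sqrt{k\ell}$, and using Proposition 7(i) for the cost, we obtain

$$\begin{aligned}G_{kh}(q)&=y+k\phi+\mathcal Gq+O\big(k^2\ell+\sqrt{k\ell}\,\|q\|_2\big),\\ j_{kh}(q)&=j_{kh}(0)-\int_{I_0}\mathcal Gq\,dt+O\big(k\|q\|_2+\|q\|_2^2\big).\end{aligned} \tag{19}$$

Suppose the assertion fails, so that $\|q_\nu\|_2\le ck^{1/2}\nu^{-6}$. For controls of this size, both remainders in (19) are $O(k\theta_\nu)$, where $\theta_\nu=\nu^{-11/2}$.

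Define the scaled slack $\mathsf s(p)=-\phi-\mathcal Gp$, and let $p_\nu=q_\nu/k_\nu$. Feasibility gives

$$y-k\,\mathsf s(p_\nu)\le1+ck\theta_\nu\quad\text{on }\bar I. \tag{20}$$

In particular, $\mathsf s(p_\nu)\ge-c\theta_\nu$ on $I_0$. Fix $\chi\in\mathcal D$ supported in $I_0$, with $0\le\chi\le1$ and $\chi=1$ near $T/2$. Put $D_\nu=\int\chi\,\mathsf s(p_\nu)\,dt$.

*Step 2: a comparison.* Let $\|p\|_2\le c_1k^{-1/2}\nu^{-6}$ and $\mathsf s(p)\ge-c_1\theta_\nu$ on $I_0$. We show that, for large $\nu$ and with $c$ depending on $c_1$,

$$D_\nu\le\int\chi\,\mathsf s(p)\,dt+c\theta_\nu. \tag{21}$$

Let $p'=p_\nu+\mathcal G^{-1}[\chi\mathcal G(p-p_\nu)]$. By Theorem 13 and (13), $p'$ vanishes for $t<0$ and $\|p'\|_2\le ck^{-1/2}\nu^{-6}$. Its slack is

$$\mathsf s(p')=(1-\chi)\mathsf s(p_\nu)+\chi\,\mathsf s(p).$$

So (20) also holds for $p'$.

Truncate $kp'$ at $\pm1/2$, which changes it by $O(k\theta_\nu)$ in $L^1(I)$, and add $Ck\theta_\nu p^\circ$. For large $C$, and then large $\nu$, the resulting control is admissible and satisfies the discrete constraint on $U$ by (19). It satisfies the constraint off $U$ as well, since $y$ is bounded away from one there. Optimality of $q_\nu$ and (19) give

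$$\int_{I_0}\mathsf s(p_\nu)\,dt\le\int_{I_0}\mathsf s(p')\,dt+c\theta_\nu,$$

which is (21).

*Step 3: the slack is small.* Given $\eta>0$, choose a polynomial $P$ with $0\le-\phi-P\le\eta$ on $I_0$. Using $p=\mathcal G^{-1}(yP)$ in (21) gives $\limsup D_\nu\le\eta T$. Hence $\limsup D_\nu\le0$.

Using $p=p_{\nu+1}$ in (21) gives $D_\nu\le D_{\nu+1}+c\theta_\nu$. Summation yields $D_\nu\le c\nu^{-9/2}$. With the lower bound for $\mathsf s(p_\nu)$, we get

$$\|\chi\phi+\chi\mathcal Gp_\nu\|_1\le c\nu^{-9/2}. \tag{22}$$

*Step 4: the contradiction.* Let $s=\sigma+\mathrm i\xi$ with $\xi=2\nu^2/\delta^2$. Because $\phi'$ jumps at $T/2$, integration by parts gives $|\widehat{\chi\phi}(s)|\ge c\nu^{-4}$ for large $\nu$. On the other hand, (13) and Lemma 11 give

$$|\widehat{\chi\mathcal Gp_\nu}(s)|\le ce^{-\nu}\|p_\nu\|_2\le ce^{-\nu}2^{\nu/2}.$$

These two bounds contradict (22). ∎

**Remark 22.** The same proof applies on uniform grids if the factor $t$ in (18) is replaced by $|t-T/2|$. The source $f$ then has a jump in time, and $\phi'$ again jumps at $T/2$. So Assumption 1(ii) cannot be replaced by boundedness of $f$. We have not optimized the logarithmic exponent in (2). Theorem 19 does not cover nonzero initial states or problems in which Assumption 6 fails.

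## References

[1] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[2] J. A. Bárcena-Petisco and E. Zuazua, *Tracking controllability for the heat equation*, arXiv:2310.00314.

[3] J. T. Betts and S. L. Campbell, *Discretize then optimize*, in Mathematics for Industry: Challenges and Frontiers, SIAM, 2005.

[4] J. F. Bonnans and A. Festa, *Error estimates for the Euler discretization of an optimal control problem with first-order state constraints*, SIAM J. Numer. Anal., 55 (2017), pp. 445–471.

[5] J. F. Bonnans and P. Jaisson, *Optimal control of a parabolic equation with time-dependent state constraints*, SIAM J. Control Optim., 48 (2010), pp. 4550–4571.

[6] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[7] E. Casas, J. C. de los Reyes, and F. Tröltzsch, *Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints*, SIAM J. Optim., 19 (2008), pp. 616–643.

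[8] C. Christof and B. Vexler, *New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints*, ESAIM Control Optim. Calc. Var., 27 (2021), article 4.

[9] G. Comte, J.-M. Lion, and J.-P. Rolin, *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math., 44 (2000), pp. 884–888.

[10] L. Davron and P. Lissy, *Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2*, arXiv:2511.07326.

[11] J. C. de los Reyes, P. Merino, J. Rehberg, and F. Tröltzsch, *Optimality conditions for state-constrained PDE control problems with time-dependent controls*, Control Cybernet., 37 (2008), pp. 5–38.

[12] A. L. Dontchev and W. W. Hager, *The Euler approximation in state constrained optimal control*, Math. Comp., 70 (2001), pp. 173–203.

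[13] B. Laroche, P. Martin, and P. Rouchon, *Motion planning for the heat equation*, Internat. J. Robust Nonlinear Control, 10 (2000), pp. 629–643.

[14] C. Laurent and L. Rosier, *Exact controllability of nonlinear heat equations in spaces of analytic functions*, arXiv:1812.06637.

[15] Y. Le Jan and A.-S. Sznitman, *Stochastic cascades and 3-dimensional Navier–Stokes equations*, Probab. Theory Related Fields, 109 (1997), pp. 343–366.

[16] D. Leykekhman, B. Vexler, and J. Wagner, *A priori error estimates for optimal control problems governed by the transient Stokes equations and subject to state constraints pointwise in time*, arXiv:2407.20702.

[17] Y. Liu and W. Wu, *Sharp trackable spaces and profiles for exact output tracking of Grushin-type parabolic equations*, arXiv:2612.48336.

[18] F. Ludovici, I. Neitzel, and W. Wollner, *A priori error estimates for state constrained semilinear parabolic optimal control problems*, INS Preprint 1605, Universität Bonn, 2016.

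[19] D. Meidner, R. Rannacher, and B. Vexler, *A priori error estimates for finite element discretizations of parabolic optimization problems with pointwise state constraints in time*, SIAM J. Control Optim., 49 (2011), pp. 1961–1997.

[20] D. Meidner and B. Vexler, *A priori error estimates for space-time finite element discretization of parabolic optimal control problems. I. Problems without control constraints*, SIAM J. Control Optim., 47 (2008), pp. 1150–1177.

[21] I. Neitzel and B. Vexler, *A priori error estimates for space-time finite element discretization of semilinear parabolic optimal control problems*, Numer. Math., 120 (2012), pp. 345–386.

[22] J. A. Nitsche and A. H. Schatz, *Interior estimates for Ritz–Galerkin methods*, Math. Comp., 28 (1974), pp. 937–958.
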